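# An Exact Criterion for Radial Kernels That Cannot Oversmooth Nu Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—A very wide kernel is usually expected to make a support vector machine (SVM) underfit. We ask whether this is true of the ν-SVM. We consider homogeneous hyperplanes, universal radial kernels, and bounded inputs in a fixed dimension $d\ge2$. For a fixed width and ν above twice the Bayes error $R^*$, the generalization error is known to be asymptotically at most $\nu-R^*$. We prove that this guarantee holds uniformly over all widths bounded away from zero if and only if the spectral measure of the kernel satisfies a tail condition of Feller's type. All infinitely differentiable kernels and all Matérn kernels satisfy the condition. Whenever it fails, a wide kernel gives an error of almost $1/2$ or more on some noise-free problem, and this can happen at any finite degree of smoothness. For Gaussian and Matérn kernels, the guarantee for $N$ examples extends to all widths above $\sigma_N$ if and only if $N\sigma_N^d\to\infty$.

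**Index Terms**—Flat limit, generalization error, kernel width, ν-SVM, spectral measure.

## I. INTRODUCTION

The width $\sigma$ of a radial kernel controls how similar the feature vectors of an SVM are. They become almost orthogonal when $\sigma$ is small and almost identical when it is large. Keerthi and Lin [1] described both extremes for the conventional SVM with the Gaussian kernel. In particular, if the soft-margin constant is fixed and $\sigma\to\infty$, the machine assigns every input to the majority class.

Ikeda [2] studied the two extremes for the ν-SVM of Schölkopf *et al.* [3]. He showed that the solution approaches the center of gravity of the examples in the first and the linear ν-SVM in the second, and he regarded both as cases of poor generalization. As he noted, however, the second approximation requires the linear machine to have a solution. It does not tell us what a wide kernel does on a problem that no hyperplane solves.

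Several related limits are known. Interpolants with increasingly flat kernels can converge to polynomials [4]. Lippert and Rifkin [5] obtained polynomial limits of regularized classifiers by scaling the regularization constant with a prescribed power of $\sigma$. Barthelmé *et al.* [6] obtained polynomial and spline limits of Gaussian process regression, and Paccolat *et al.* [7] derived the wide limit of the hard-margin SVM for kernels with a power singularity. These limits are taken with the examples fixed. Statistical guarantees, on the other hand, have mainly concerned fixed or shrinking widths [8], [9]. The closest result to ours is due to Steinwart [10]: for a fixed universal kernel and $\nu>2R^*$, the error of the ν-SVM is asymptotically at most $\nu-R^*$.

Our purpose is to find the kernels for which this guarantee survives an arbitrarily large width, even one chosen adversarially after the examples are seen. We give a necessary and sufficient condition among universal radial kernels in dimension $d\ge2$. It has a simple meaning in terms of [2]: the guarantee fails exactly when the two extreme cases can occur at once. The feature vectors are then almost identical, but they become almost orthogonal once a polynomial is subtracted from the kernel. The Gaussian and Matérn kernels never behave in this way, so they cannot oversmooth the ν-SVM. For these kernels we also determine how narrow the width may be.

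Section II formulates the problem. Section III proves the results for wide and narrow kernels, and Section IV applies them to three families of kernels. Section V concludes. Two analytic lemmas are proved in the appendices.

## II. THE NU SVM WITH A RADIAL KERNEL

### A. Formulation

Throughout, $d\ge2$, and $K$ is a continuous, radial, positive definite function on $\mathbb R^d$ with $K(0)=1$. By Bochner's theorem,

$$K(z)=\int\cos(\omega\cdot z)\,d\mu(\omega)$$

for a rotation-invariant probability measure $\mu$, called the spectral measure. The feature space $H_\sigma$ of the kernel $K((x-x')/\sigma)$ consists of the functions

$$f(x)=\operatorname{Re}\int g(\omega)e^{i\omega\cdot x/\sigma}d\mu(\omega),\qquad g\in L^2(\mu;\mathbb C),\tag{1}$$

and $\|f\|_\sigma$ is the least norm of such a $g$.

We assume that $K$ is *universal*, that is, $H_\sigma$ is dense in $C(X)$ for every compact $X\subset\mathbb R^d$. This property does not depend on $\sigma$, and it holds whenever $\mu$ has a density [11]. It implies that $\mu$ is not carried by finitely many spheres $|\omega|=r_j$. Otherwise, for any smooth bump function $\psi$, the nonzero function $\prod_j(\Delta+r_j^2)\psi$ would integrate to zero against all of $H_1$.

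Given examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,N$, and $0<\nu<1$, put

$$\mathcal A=\Big\{\alpha:\ 0\le\alpha_i\le\frac1{\nu N},\ \sum_i\alpha_i=1\Big\}.$$

As in [2], the solution $w_\sigma$ of the homogeneous ν-SVM is the element of least norm in the reduced convex hull

$$\Big\{\sum_i\alpha_iy_iK\big((\cdot-x_i)/\sigma\big):\ \alpha\in\mathcal A\Big\}.\tag{2}$$

The constant $C$ of [2] is $1/(\nu N)$ here.

The examples are drawn independently from a distribution $P$ with bounded support. We write $R(f)$ for the error probability of $\operatorname{sign}f$, where $\operatorname{sign}0=1$, and $R^*$ for the Bayes error. The closed unit ball of $\mathbb R^d$ is $B$, and $\Pi_k$ is the space of real polynomials of degree at most $k$.

### B. Hinge Loss of the Solution

Define

$$L_N(f)=\frac1N\sum_i(1-y_if(x_i))_+,\qquad L(f)=\mathbb E(1-Yf(X))_+,$$

and let $\ell(u)=\min\{2,(1-u)_+\}$. We use Zhang's inequality [12] in the form

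$$R(f)\le\mathbb E\,\ell(Yf(X))-R^*.\tag{3}$$

To check it, condition on $X$ and let $e$ be the conditional Bayes error. The conditional mean of $\ell$ is always at least $2e$, and it is at least $1$ if $\operatorname{sign}f$ differs from the Bayes label. The conditional error is $e$ when the two labels agree and $1-e$ when they differ.

The next lemma follows from the usual duality for the ν-SVM [3]. Its constants do not depend on the kernel.

*Lemma 1:* Suppose that $h\in H_\sigma$ satisfies $L_N(h)\le\nu-\gamma$ with $\gamma>0$. Then $\|w_\sigma\|_\sigma\ge\gamma/\|h\|_\sigma$, and some positive multiple $f_\sigma$ of $w_\sigma$ satisfies

$$L_N(f_\sigma)<\nu,\qquad\|f_\sigma\|_\sigma\le\|h\|_\sigma/\gamma.\tag{4}$$

*Proof:* For every $u\in\mathbb R^N$, linear programming duality gives

$$\min_{\alpha\in\mathcal A}\sum_i\alpha_iu_i=\max_{\rho\in\mathbb R}\Big\{\rho-\frac1{\nu N}\sum_i(\rho-u_i)_+\Big\}.\tag{5}$$

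Taking $u_i=y_ih(x_i)$ and $\rho=1$, we get $\langle w_\sigma,h\rangle\ge1-L_N(h)/\nu\ge\gamma$. This proves the first claim.

Next take $u_i=y_iw_\sigma(x_i)$. The left-hand side of (5) is $\|w_\sigma\|_\sigma^2$, since $w_\sigma$ is the projection of the origin onto (2). A maximizer $\rho$ therefore satisfies

$$\rho\ge\|w_\sigma\|_\sigma^2>0,\qquad L_N(w_\sigma/\rho)=\nu\big(1-\|w_\sigma\|_\sigma^2/\rho\big)<\nu.$$

Put $f_\sigma=w_\sigma/\rho$. Its norm is at most $1/\|w_\sigma\|_\sigma$. ∎

## III. GENERALIZATION UNIFORMLY IN THE WIDTH

### A. Wide Kernels

For $k\ge1$, define

$$T(r)=\mu(|\omega|>r),\qquad U_k(r)=\int_{|\omega|\le r}|\omega|^{2k}d\mu,\qquad V_k(r)=r^{-2k}U_k(r).$$

The condition we need is

$$\limsup_{r\to\infty}\frac{T(r)}{V_k(r)}<\infty.\tag{6}$$

For $k=1$, this is Feller's condition for the stochastic compactness of sums of independent random variables [13].

We say that $K$ *whitens* if there are widths $\sigma_j\to\infty$, positive numbers $t_j\to0$, and polynomials $Q_j$ of bounded degree such that

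$$K(z/\sigma_j)=Q_j(z)+t_j\big(\mathbf 1\{z=0\}+o(1)\big)\quad\text{for each }z\in\mathbb R^d.\tag{7}$$

The left-hand side tends to one, as in the second extreme case of [2]. The last term is a multiple of an almost diagonal kernel, as in the first.

*Theorem 2:* For a universal radial kernel on $\mathbb R^d$, $d\ge2$, the following are equivalent.

(a) For every $P$ with bounded support, every $\nu\in(2R^*,1)$, and every $\sigma_0>0$,

$$\limsup_{N\to\infty}\ \sup_{\sigma\ge\sigma_0}R(w_\sigma)\le\nu-R^*\quad\text{almost surely}.\tag{8}$$

(b) Condition (6) holds for every $k\ge1$.

(c) $K$ does not whiten.

If these statements fail, then for each $\varepsilon>0$ there is a $P$ with bounded support, whose classes are at a positive distance from each other, such that almost surely, for all large $N$ and all $\nu\in(0,1)$,

$$\limsup_{\sigma\to\infty}R(w_\sigma)\ge\tfrac12-\varepsilon.\tag{9}$$

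The usual margin bound does not give (8), since the margin can tend to zero as $\sigma\to\infty$. Instead, we show that a ball of radius proportional to $V_k(\sigma)^{-1/2}$ in $H_\sigma$ is small up to a polynomial, and yet contains a good classifier. The two lemmas below are proved in Appendices I and II.

*Lemma 3:* Suppose that (6) holds for $k$. There is an $r_0$ with the following property. For each $b>0$ there is a totally bounded set $\mathcal T\subset C(B)$ such that $f|_B\in\Pi_{k-1}+\mathcal T$ whenever $\sigma\ge r_0$ and $\|f\|_\sigma\le bV_k(\sigma)^{-1/2}$.

*Lemma 4:* Suppose that (6) holds for $k$, and let $p\in\Pi_k$ and $\gamma>0$. There is a $b$ such that, for all large $\sigma$, some $h_\sigma\in H_\sigma$ satisfies

$$\sup_B|h_\sigma-p|\le\gamma,\qquad\|h_\sigma\|_\sigma\le bV_k(\sigma)^{-1/2}.\tag{10}$$

*Proof of Theorem 2:*

**(b) implies (a).** After rescaling, the inputs lie in $B$. The Bayes classifier has hinge loss $2R^*$, and polynomials are dense in $L^1$ of the input distribution. Hence there are a polynomial $p$ and a $\gamma>0$ with

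$$L(p)\le\nu-3\gamma.\tag{11}$$

Fix $k\ge\max\{1,\deg p\}$. Choose $\sigma_1\ge\max\{\sigma_0,r_0\}$ so that (10) is available for all $\sigma\ge\sigma_1$.

For each $\sigma'\in[\sigma_0,\sigma_1]$, universality gives an $h\in H_{\sigma'}$ within $\gamma/2$ of $p$ on $B$. The function $h(\sigma'x/\sigma)$ has the same norm in $H_\sigma$, and it is within $\gamma$ of $p$ on $B$ when $\sigma$ is near $\sigma'$. By compactness, we obtain such approximants $h_\sigma$ with bounded norms for all $\sigma\in[\sigma_0,\sigma_1]$.

Almost surely, $L_N(p)\le\nu-2\gamma$ for all large $N$. Then $L_N(h_\sigma)\le\nu-\gamma$ for all $\sigma\ge\sigma_0$ simultaneously, and Lemma 1 gives functions $f_\sigma$ satisfying (4). Lemma 3 applies to those with $\sigma\ge\sigma_1$. The others have bounded norms, so they are uniformly bounded and equicontinuous by

$$|f(x)|\le\|f\|_\sigma,\qquad|f(x)-f(x')|^2\le2\|f\|_\sigma^2\big(1-K((x-x')/\sigma)\big).$$

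Thus all the $f_\sigma$ belong to $\mathcal F=\Pi_{k-1}+\mathcal T$, where $\mathcal T$ is totally bounded in $C(B)$ and depends neither on $N$ nor on the examples.

For a fixed $u\in C(B)$, the functions $\ell(y(q(x)+u(x)))$ with $q\in\Pi_{k-1}$ arise by applying a bounded monotone function to a translate of a finite-dimensional space. They form a VC-subgraph class, and so they obey the uniform strong law of large numbers [14, Secs. 2.4 and 2.6]. Since $\ell$ is 1-Lipschitz and $\mathcal T$ has finite nets of every mesh,

$$\sup_{f\in\mathcal F}\Big|\mathbb E\,\ell(Yf(X))-\frac1N\sum_i\ell(y_if(x_i))\Big|\to0\quad\text{almost surely}.\tag{12}$$

Now (3), (4), and (12) give (8).

**(c) implies (b).** Suppose that (6) fails for some $k$. Choose $r_j\to\infty$ such that $t_j=T(r_j)>0$ and $\epsilon_j=V_k(r_j)/t_j\to0$. Put $\sigma_j=\epsilon_j^{1/(4k)}r_j$. Then $t_j\to0$ and

$$r_j/\sigma_j\to\infty,\qquad\sigma_j^{-2k}U_k(r_j)=\epsilon_j^{1/2}t_j.\tag{13}$$

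The second relation also shows that $\sigma_j\to\infty$.

Split the integral for $K(z/\sigma_j)$ at $|\omega|=r_j$. In the inner part, replace the cosine by its Taylor polynomial of degree $2k-2$. This gives a polynomial $Q_j(z)$ with an error of at most $|z|^{2k}\sigma_j^{-2k}U_k(r_j)=o(t_j)$. The outer part equals $t_j$ at $z=0$. It is $o(t_j)$ for $z\ne0$ by the first relation in (13), because the average of $\cos(s\,\theta\cdot z)$ over unit vectors $\theta$ tends to zero as $s\to\infty$ when $d\ge2$. Hence (7) holds.

**(a) implies (c).** Suppose that (7) holds with $Q_j\in\Pi_n$. We prove (9), which contradicts (a) for $\nu=1/4$ and $\varepsilon=1/8$.

Let $m$ be odd. Let $X$ be uniform on the union of the boxes $[2l,2l+1]\times[0,1]^{d-1}$, $l=1,\dots,m$, and give the $l$th box the label $(-1)^l$. A nonzero $p\in\Pi_n$ has at most $n$ zeros on almost every line parallel to the first axis. Group the first $m-1$ boxes into consecutive pairs. On such a line, $p$ has a constant sign across all but at most $n$ of the pairs, and it misclassifies one box in each of those pairs. Therefore, if $m$ is large,

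$$P(Yp(X)<0)\ge\frac{(m-1)/2-n}{m}\ge\frac12-\varepsilon\quad\text{for all nonzero }p\in\Pi_n.\tag{14}$$

Since $m$ is odd, almost surely the inputs are distinct and $\sum_iy_i\ne0$ for all large $N$. Fix such a sample and any $\nu$. Write $w_j=w_{\sigma_j}$, and let $\alpha^{(j)}$ be its coefficient vector. Passing to a subsequence, assume that $\alpha^{(j)}\to\alpha$. By (7), there are $p_j\in\Pi_n$ such that, for each $x$,

$$w_j(x)=p_j(x)+t_j\Big(\sum_i\alpha_iy_i\mathbf 1\{x=x_i\}+o(1)\Big).\tag{15}$$

Fix a norm on $\Pi_n$. We claim that $\liminf_j\|p_j\|/t_j>0$. Otherwise $y_iw_j(x_i)/t_j\to\alpha_i$ for all $i$ along a subsequence. The uniform vector belongs to $\mathcal A$, so the optimality of $\alpha^{(j)}$ gives

$$\sum_i\big(1/N-\alpha^{(j)}_i\big)y_iw_j(x_i)\ge0.$$

Dividing by $t_j$ and taking the limit, we get $\sum_i\alpha_i^2\le1/N$, and hence $\alpha_i=1/N$ for all $i$. Since all entries of the kernel matrix tend to one,

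$$\|w_j\|_{\sigma_j}^2\to\Big(\frac1N\sum_iy_i\Big)^2>0.$$

But along the same subsequence $\|w_j\|_{\sigma_j}^2=\sum_i\alpha_i^{(j)}y_iw_j(x_i)=O(t_j)\to0$. This contradiction proves the claim.

Along a further subsequence, $p_j/\|p_j\|$ tends to a nonzero $p\in\Pi_n$. By (15) and the claim, $w_j(x)/\|p_j\|\to p(x)$ at every $x$ outside the sample. Fatou's lemma and (14) now give (9). ∎

The implication from (b) to (a) also holds for the inhomogeneous ν-SVM of [3], provided that $\nu<2\min_yP(Y=y)$. Its additional constraint $\sum_i\alpha_iy_i=0$ is then feasible for all large $N$. This constraint introduces a free offset in the maximum in (5), and the offset is absorbed into $\Pi_{k-1}$.

### B. Narrow Kernels

We next let the lower end of the range of widths decrease with $N$.

*Theorem 5:* Suppose that (b) holds and that $\mu$ has a density $S$ such that, for some constant $A_0$,

$$S(\omega)\le A_0S(\omega')\quad\text{whenever }|\omega|\ge|\omega'|>0.\tag{16}$$

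Let $\sigma_N$ be positive numbers. If $N\sigma_N^d\to\infty$, then for every $P$ with bounded support and every $\nu\in(2R^*,1)$,

$$\limsup_{N\to\infty}\ \sup_{\sigma\ge\sigma_N}R(w_\sigma)\le\nu-R^*\quad\text{almost surely}.\tag{17}$$

Conversely, if $K$ is integrable and (17) holds for all such $P$ and $\nu$, then $N\sigma_N^d\to\infty$.

*Proof:* **Sufficiency.** Rescale the inputs into $B$, and take $p$ and $\gamma$ as in (11). After a change of variables in (1), $\|f\|_\sigma^2$ is the minimum of

$$\int\frac{|G(\xi)|^2}{\sigma^dS(\sigma\xi)}\,d\xi\quad\text{over all representations}\quad f(x)=\operatorname{Re}\int G(\xi)e^{i\xi\cdot x}d\xi,\tag{18}$$

where $0/0=0$. By (16), we obtain the following inequality, which is well known for Gaussian kernels [15]:

$$\|f\|_{\sigma_N}^2\le A_0(\sigma/\sigma_N)^d\|f\|_\sigma^2\qquad(\sigma\ge\sigma_N).\tag{19}$$

Extend $p|_B$ to a Schwartz function and truncate its Fourier transform. This gives a function $h$ within $\gamma$ of $p$ on $B$, represented by a bounded $G$ with bounded support. By (16), $S$ is bounded below near the origin. Hence (18) gives $\|h\|_\sigma\le c\sigma^{-d/2}$ for all $\sigma$ below some $\sigma_0$.

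When $L_N(p)\le\nu-2\gamma$, Lemma 1 and (19) place every $f_\sigma$ with $\sigma_N\le\sigma\le\sigma_0$ in a single ball of $H_{\sigma_N}$, of radius $c'\sigma_N^{-d/2}$. By the Rademacher bound for kernel classes [16], the supremum in (12), taken over this ball, has mean $O((N\sigma_N^d)^{-1/2})$. By the bounded-differences inequality, it exceeds its mean by $t$ with probability at most $e^{-Nt^2/2}$. It therefore tends to zero almost surely. Inequalities (3) and (4) now cover the widths in $[\sigma_N,\sigma_0]$, and Theorem 2 covers the rest.

**Necessity.** We use an averaged version of the center-of-gravity argument of [2]. Let $X$ be uniform on the unit cube. Let $Y$ be independent of $X$ with $P(Y=-1)=1/8$. Then $R^*=1/8$ and

$$R(f)=\tfrac18+\tfrac34P(f(X)<0).\tag{20}$$

Put $\delta=1/2304$, $\lambda=\delta/\int|K|$, and $\sigma=(\lambda/N)^{1/d}$. Let $\nu\in(1/4,1)$, and let $\alpha$ be the coefficient vector of $w_\sigma$. The sums

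$$O_i(z)=\sum_{l\ne i}\big|K\big(z+(x_i-x_l)/\sigma\big)\big|$$

satisfy $\mathbb EO_i(z)\le\delta$ for every $z$. Comparing $\alpha$ with the uniform vector gives

$$\sum_i\alpha_i^2-\frac{\sum_iO_i(0)}{(\nu N)^2}\le\|w_\sigma\|_\sigma^2\le\frac1N+\frac{\sum_iO_i(0)}{N^2}.$$

Consequently $\mathbb E\sum_i(\alpha_i-1/N)^2\le32\delta/N$. The expected number of indices with $\alpha_i<1/(2N)$ is thus at most $128\delta N$. For each $z$, the expected number with $O_i(z)\ge\nu/4$ is at most $16\delta N$.

Let $Z$ be a ball about the origin on which $K\ge1/2$, and let $v$ be its volume. For $z\in Z$, call $(i,z)$ *good* if $x_i+\sigma z$ lies in the cube and

$$y_i=-1,\qquad\alpha_i\ge\frac1{2N},\qquad O_i(z)<\frac\nu4.$$

Uniformly in $z\in Z$, the expected number of good pairs is at least $N/8-144\delta N-o(N)=N/16-o(N)$. A good pair satisfies

$$w_\sigma(x_i+\sigma z)\le-\frac1{4N}+\frac{O_i(z)}{\nu N}<0.$$

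Two good pairs with different indices cannot give the same point, since that would force $O_i(z)\ge1/2$. Integrating over $Z$ and using (20), we obtain

$$\liminf_{N\to\infty}\mathbb ER(w_\sigma)\ge\frac18+\frac{3\lambda v}{64}.\tag{21}$$

The right-hand side does not depend on $\nu$, and it exceeds $\nu-R^*$ when $\nu$ is close to $1/4$.

Finally, suppose that $N\sigma_N^d$ is bounded along a subsequence. Dilate the cube and $\sigma$ by one fixed factor so that $\sigma\ge\sigma_N$ along this subsequence. This leaves the errors unchanged. Since they are bounded by one, (21) contradicts (17) by the reverse Fatou lemma. ∎

## IV. EXAMPLES

*Case 1: Infinitely Differentiable Kernels.* If $K$ is $C^\infty$, all moments of $\mu$ are finite. Then $r^{2k}T(r)\to0$, while $U_k(r)$ has a finite positive limit. Hence (b) holds. The Gaussian kernel is also integrable and has a radially decreasing spectral density, so both directions of Theorem 5 apply to it.

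For these kernels we can say what replaces the linear limit of [2]. The machine raises its polynomial degree until a hinge loss below $\nu$ becomes attainable, and it goes no further. In [5], by contrast, the degree is set by the scaling of the regularization constant.

*Corollary 6:* Let $K$ be a universal radial kernel of class $C^\infty$.

(i) Fix $\nu$ and a sample with distinct inputs. Let $k$ be the least degree of a polynomial $p$ with $L_N(p)<\nu$. On any ball containing the inputs,

$$w_\sigma/\|w_\sigma\|_\sigma^2=p_\sigma+O(1/\sigma)\qquad(\sigma\to\infty)$$

uniformly, where $p_\sigma$ is a polynomial of degree exactly $k$ for large $\sigma$.

(ii) Let $P$, $\nu$, and $\sigma_0$ be as in (a). There is a constant $c=c(K,P,\nu,\sigma_0)$ such that, for all $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\sup_{\sigma\ge\sigma_0}R(w_\sigma)\le\nu-R^*+c\sqrt{\log(2/\delta)/N}.$$

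*Proof:* (i) We may take the ball to be $B$. By Lemma 4, $p$ can be approximated to any fixed accuracy with norm $O(\sigma^k)$. If $k=0$, use a multiple of $K(x/\sigma)$ instead. By Lemma 1, $F=w_\sigma/\|w_\sigma\|_\sigma^2$ has norm $O(\sigma^k)$. By (1), the Taylor polynomial $p_\sigma$ of $F$ of order $k$ has error at most

$$\|F\|_\sigma\,\sigma^{-k-1}U_{k+1}(\infty)^{1/2}=O(1/\sigma).$$

The minimum in (5) equals one for $u_i=y_iF(x_i)$. For large $\sigma$, it is therefore positive for $u_i=y_ip_\sigma(x_i)$. Thus $L_N(p_\sigma/\rho)<\nu$ for some $\rho>0$, and $\deg p_\sigma=k$ by minimality.

(ii) In the proof of (8), we now have $\|f_\sigma\|_\sigma=O(\sigma^k)$ for $\sigma\ge\sigma_0$. By (1), the derivatives of $f_\sigma$ of each order at least $k$ are bounded uniformly in $\sigma$. Subtracting the Taylor polynomial of order $k-1$, we may take $\mathcal T$ to be bounded in $C^{k+d}(B)$.

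The uniform $L^2$ entropy of the loss class in (12) at scale $t$ is then $O(t^{-d/(k+d)}+\log(1/t))$ [14, Ths. 2.6.7 and 2.7.1]. Its square root is integrable, so the supremum in (12) has mean $O(N^{-1/2})$ [14, Th. 2.14.1]. By bounded differences, this supremum is $O(\sqrt{\log(2/\delta)/N})$ with probability at least $1-\delta/2$.

By Hoeffding's inequality, $L_N(p)\le\nu-2\gamma$ fails with probability at most $e^{-c'N}$. If this probability is at most $\delta/2$, we are done. Otherwise $\log(2/\delta)/N>c'$, and the claim is trivial for large $c$. ∎

*Case 2: Kernels With Power Tails.* Suppose that $T(ar)\le T(r)/2$ for some $a>1$ and all large $r$. For large $r$, the shell $r/a<|\omega|\le r$ then has mass at least $T(r)$. Hence $V_k(r)\ge a^{-2k}T(r)$, and (b) holds. This covers the Matérn kernels, including the Laplace kernel, whose spectral densities are proportional to $(1+|\omega|^2)^{-s}$ with $s>d/2$. These kernels are integrable and satisfy (16), so both directions of Theorem 5 apply.

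*Case 3: Kernels That Oversmooth.* Fix $b>0$, put $r_l=2^{2^l}$, and let

$$K(z)=c\sum_{l\ge1}r_l^{-b}\exp(-r_l^2|z|^2),$$

where $c$ makes $K(0)=1$. This kernel has a positive, radially decreasing spectral density, and it is of class $C^m$ for every integer $m<b$. Set

$$\sigma_j=r_j^{3/2},\qquad t_j=c\sum_{l>j}r_l^{-b}\ge cr_j^{-2b}.$$

For $l>j$ we have $r_l/\sigma_j\ge r_j^{1/2}$, so these terms contribute $t_j(\mathbf 1\{z=0\}+o(1))$ to $K(z/\sigma_j)$. For $l\le j$ we have $r_l/\sigma_j\le r_j^{-1/2}$, so these terms contribute a polynomial of degree at most $2k-2$ and an error $O(r_j^{-k})$. Taking $k>2b$ gives (7).

Thus $K$ whitens and (9) applies. No finite degree of smoothness can replace $C^\infty$ in Case 1. Sums of a smooth kernel and a narrow spike were used deliberately in [17] to obtain benign overfitting. Here a spike appears under rescaling of one fixed kernel, and it memorizes the examples that the polynomial part cannot fit.

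## V. CONCLUSION

For bounded inputs in a fixed dimension $d\ge2$, we have characterized the universal radial kernels for which the bound $\nu-R^*$ holds uniformly over all large widths. The bound can fail only if the kernel, as it widens, leaves an almost diagonal remainder after a polynomial is removed. For Gaussian and Matérn kernels, the two extremes of [2] therefore behave differently. The guarantee is lost at widths of order $N^{-1/d}$, but it needs no upper limit on the width.

The sample size required depends on the distribution and the dimension. The results also concern the exact solution, whose computation becomes ill-conditioned for wide kernels. The corresponding criterion for nonradial kernels remains open.

## APPENDIX I
## PROOF OF LEMMA 3

In both appendices we write $U=U_k$ and $V=V_k$. By (6), there are $A$ and $r_0$ such that $V(r)>0$ and $T(r)\le AV(r)$ for $r\ge r_0$. We also write

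$$E_m(u)=e^{iu}-\sum_{l<m}\frac{(iu)^l}{l!},$$

so that $|E_m(u)|\le|u|^m$ for real $u$, and $E_m'=iE_{m-1}$ for $m\ge1$.

Put $M(r)=V(r)+T(r)=\int\min\{1,|\omega|/r\}^{2k}d\mu$. For $r\ge r_0$,

$$M(2r)\le\tfrac14V(r)+T(r)\le\tau M(r),\qquad\tau=1-\frac3{4(1+A)}<1.$$

Hence, for $\sigma\ge r_0$ and every integer $n\ge0$,

$$T(2^n\sigma)\le(1+A)\tau^nV(\sigma).\tag{22}$$

Represent $f$ by (1) with $\|g\|\le bV(\sigma)^{-1/2}$, and define $q_f\in\Pi_{k-1}$ by

$$q_f(x)=\operatorname{Re}\int_{|\omega|\le\sigma}g(\omega)\sum_{l<k}\frac{(i\omega\cdot x/\sigma)^l}{l!}\,d\mu.$$

Write $f-q_f=u_n+v_n$, where $v_n$ is the part of (1) with $|\omega|>2^n\sigma$. The Cauchy–Schwarz inequality and (22) give

$$\sup_B|v_n|\le b\sqrt{(1+A)\tau^n}.\tag{23}$$

In $u_n$, the factor multiplying $g$ is $E_k(\omega\cdot x/\sigma)$ for $|\omega|\le\sigma$, and it is $e^{i\omega\cdot x/\sigma}$ for $\sigma<|\omega|\le2^n\sigma$. On $B$, this factor and its gradient are bounded by $(|\omega|/\sigma)^k$ in the first range and by $2^n$ in the second. Therefore both $|u_n|$ and $|\nabla u_n|$ are at most

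$$\|g\|\sqrt{V(\sigma)+4^nT(\sigma)}\le b\sqrt{1+4^nA}.$$

For each $n$, the Arzelà–Ascoli theorem places all the $u_n$ in one compact subset of $C(B)$, independent of $f$ and $\sigma$. The bound (23) tends to zero as $n\to\infty$. Hence the set $\mathcal T$ of all the functions $f-q_f$ is totally bounded. ∎

## APPENDIX II
## PROOF OF LEMMA 4

With $D=1+4^kA$, we have

$$U(2r)\le U(r)+(2r)^{2k}T(r)\le DU(r)\qquad(r\ge r_0).\tag{24}$$

*Step 1: Separated Shells.* We show that there are $c>0$ and $\kappa>1$ such that, for all large $r$, the set $\{0<|\omega|\le r\}$ contains spherical shells $\Omega_0,\dots,\Omega_k$ with

$$\int_{\Omega_j}|\omega|^{2k}d\mu\ge cU(r),\tag{25}$$

and such that radii from different shells differ by a factor of at least $\kappa$.

If $U(\infty)<\infty$, choose $k+1$ distinct positive radii in the support of the distribution of $|\omega|$. They exist by universality, and fixed thin shells around them suffice.

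If $U(\infty)=\infty$, take $r$ so large that $U(r)>2(2D)^kU(2r_0)$. Starting from $a_0=r$, define

$$b_j=\inf\{t:U(t)>U(a_j)/2\},\qquad\Omega_j=\{b_j\le|\omega|\le a_j\},\qquad a_{j+1}=b_j/2.$$

Both $U(b_j)$ and the integral in (25) are at least $U(a_j)/2$. Suppose that $j\le k$ and $U(a_j)\ge(2D)^{-j}U(r)$. Then $U(b_j)>U(2r_0)$, so $b_j>2r_0$, and (24) gives $U(a_{j+1})\ge U(a_j)/(2D)$. By induction, the claim holds with $c=(2D)^{-k}/2$ and $\kappa=2$.

*Step 2: A Lower Bound for Polynomials.* Let $q$ be a complex polynomial of degree at most $k$, with homogeneous parts $q_0,\dots,q_k$. Define a norm by $\|q\|_*^2=\sum_m\int|q_m(\theta)|^2d\theta$, where $d\theta$ is the uniform probability measure on the unit sphere. We show that there is a $c_1>0$ such that, for all large $r$ and all $\sigma\ge r$,

$$\int_{|\omega|\le r}|q(\omega/\sigma)|^2d\mu\ge c_1W\|q\|_*^2,\qquad W=\sigma^{-2k}U(r).\tag{26}$$

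Put $\theta=\omega/|\omega|$ and $s=\sigma/|\omega|\ge1$. Then

$$q(\omega/\sigma)=s^{-k}G_\theta(s),\qquad G_\theta(s)=\sum_mq_m(\theta)s^{k-m}.$$

Choose one radius from each shell, and let $s_0,\dots,s_k$ be the corresponding values of $s$. For these nodes, the absolute values of the coefficients of the $j$th Lagrange basis polynomial sum to at most

$$\prod_{l\ne j}\frac{1+s_l}{|s_j-s_l|}\le\Big(\frac{2\kappa}{\kappa-1}\Big)^k=:\Lambda.$$

Interpolating $G_\theta$ at the nodes gives

$$\sum_m|q_m(\theta)|^2\le(k+1)\Lambda^2\sum_j|G_\theta(s_j)|^2.$$

Average this over $\theta$, and over the $j$th radius with respect to the normalized measure $|\omega|^{2k}d\mu$ on $\Omega_j$. By rotation invariance and (25),

$$\|q\|_*^2\le\frac{(k+1)\Lambda^2\sigma^{2k}}{cU(r)}\sum_j\int_{\Omega_j}|q(\omega/\sigma)|^2d\mu.$$

The shells are disjoint, so (26) follows.

*Step 3: Matching the Coefficients.* Write $p(x)=\sum_{|\beta|\le k}p_\beta x^\beta$, and put $e_\beta(\omega)=(i\omega/\sigma)^\beta/\beta!$. By (26) and the equivalence of norms in finite dimension, the Gram matrix of the $e_\beta$ with respect to $\mu$ on $\{|\omega|\le r\}$ has least eigenvalue at least $c_2W$, for a constant $c_2>0$. Hence there is a $g$ supported in this ball such that

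$$\int ge_\beta\,d\mu=p_\beta\quad(|\beta|\le k),\qquad\|g\|\le c_pW^{-1/2},$$

where $c_p$ is independent of $r$ and $\sigma$.

Define $h_\sigma$ from $g$ by (1). Its Taylor polynomial of order $k$ is $p$. Thus, for $x\in B$,

$$|h_\sigma(x)-p(x)|\le\int|g|\,(|\omega|/\sigma)^{k+1}d\mu\le\|g\|\,\frac r\sigma\,W^{1/2}\le c_p\frac r\sigma.$$

Fix an integer $n\ge0$ with $c_p2^{-n}\le\gamma$, and take $r=2^{-n}\sigma$. For large $\sigma$, (24) gives $W\ge D^{-n}V(\sigma)$. Therefore (10) holds with $b=c_pD^{n/2}$. ∎
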